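# Gaussian Path Following for Optimal Inference in Submodular MRF-MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**—Flow algorithms minimize a 2-label higher order energy quickly when every clique potential is submodular. If only the total energy is submodular, or if it is available only through evaluations, the standard recourse is a cutting plane method, which takes about $n$ successive iterations on $n$ pixels. We give a method that takes $\tilde O(\sqrt n)$ iterations for every integer valued submodular energy. Here $\tilde O$ hides powers of the logarithms of $n$ and of the largest value. Each iteration updates a pairwise Gaussian MRF. Two results follow. First, an integer valued submodular function bounded by $M$ can be minimized, with high probability, in $O(\sqrt n\log^4 n\log(nM))$ parallel rounds using $\mathrm{poly}(n,\log M)$ evaluations. To our knowledge this is the first weakly polynomial bound that is sublinear in $n$ by a polynomial factor. Second, a submodular energy given by integer tables on a set $\mathcal C$ of cliques of fixed maximum size can be minimized deterministically in time $\tilde O(\sqrt n\,|\mathcal C|+n^{2.872})$, even when the individual tables are not submodular. Cutting planes give $\tilde O(n|\mathcal C|+n^3)$ for this problem.

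**Index Terms**—Markov Random Field (MRF), Higher Order Cliques, Submodular Function Minimization, Parallel Algorithms, Path Following

## 1 Introduction

A labeling of a set $\mathcal P$ of $n$ pixels with two labels is specified by the set $S$ of pixels that receive the first label. MAP inference in a Markov Random Field asks for a minimizer of

$$f(S)=\sum_{\mathbf c\in\mathcal C}W_{\mathbf c}(S\cap\mathbf c),\tag{1}$$

where data terms count as cliques of size one. The energy is *submodular* if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. We write $M$ for a given bound on $|f|$ and $k$ for the largest clique size.

Three families of exact methods are relevant here.

- **Flow Based Approaches:** The Generic Cuts algorithm of Arora, Banerjee, Kalra and Maheshwari [1] sends flow between pixels of a clique, with capacities that depend on the state of the whole clique. Kolmogorov [2] gives a scaling algorithm. The reduction of [3], combined with [4], takes almost linear time for fixed $k$ and polynomially bounded values.
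- **Cutting Plane Approaches:** These apply to any submodular function. They use $\tilde O(n)$ successive subgradients and $\tilde O(n^3)$ further time [5], and have recently been made strongly polynomial [6].
- **Smoothing Approaches:** Chakrabarty, Graur, Jiang and Sidford [7] use convolution with a Gaussian to minimize an integer valued submodular function in $\tilde O(n^{1/3}M^{2/3})$ rounds. A *round* is a batch of evaluations of $f$ made in parallel.

Each family has a limitation.

- **Generality:** Flow methods need each $W_{\mathbf c}$ to be submodular. Recognizing submodular energies with $k=4$ is coNP-complete [8], while regrouping into submodular terms of a fixed size is a linear program of polynomial size. Unless P = NP, regrouping is therefore not always possible.
- **Parallelism:** Each cutting plane depends on its predecessors. Known lower bounds do not explain this. The bound of $\Omega(n/\log n)$ rounds [9] uses exponentially large values. For polynomially bounded values the known bound is $\tilde\Omega(n^{1/3})$ [10].
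- **Precision:** The bound of [7] stops being sublinear when $M$ reaches $n$.

We give an algorithm, Gaussian Path Following (GPF), that takes $\tilde O(\sqrt n)$ iterations on any integer valued submodular energy. With $f$ given by an oracle, it yields a randomized algorithm with $O(\sqrt n\log^4n\log(nM))$ rounds and $\mathrm{poly}(n,\log M)$ work (Theorem 6.5). With $f$ given by integer tables and $k$ fixed, it is deterministic and runs in time $\tilde O(\sqrt n|\mathcal C|+n^{2.872})$ (Theorem 6.6).

As in [1], higher order terms are represented by pairwise edges whose strength depends on context. Our context is a random order of the pixels, drawn from a Gaussian. The edges in turn form the precision matrix of that Gaussian. We maintain this agreement while lowering a temperature.

Several ingredients are known. The Gaussian free energy, its stationarity conditions and its convexity come from variational inference [11], [12]. Our update is its natural gradient step [13], up to the choice of step sizes. Gaussian smoothing and the local stability of its Hessian are used in parallel optimization [14], [15]. Changing a parameter by a factor of about $1+1/\sqrt n$ is familiar from interior point methods [16] and annealing [17]. Our main contribution is Lemma 4.2: for a submodular energy, the free energy has polylogarithmic condition number near its minimum, jointly in the mean and the covariance.

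Sections 2 and 3 set up the relaxation and the graph. Section 4 bounds the curvature, and Section 5 deals with large values of $M$. Section 6 gives the algorithm and its complexity, Section 7 compares bounds, and Section 8 concludes. Proofs of the lemmas are in the Appendix.

## 2 Primal Dual Schema and Gaussian Relaxation

Assume $n\ge2$, $f(\emptyset)=0$ and $|f|\le M$ with $M\ge1$. The function $f$ is submodular, and real valued unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

The Lovász extension $F$ of $f$ is continuous on $\mathbb R^n$ and linear on each cone in which the order of the coordinates is fixed. At a point with distinct coordinates,

$$\partial_pF(x)=f(K+p)-f(K),\qquad K=\{q:x_q>x_p\}.\tag{2}$$

Thus $|\partial_pF|\le2M$, and a gradient costs one round of $n$ evaluations. Our primal problem is to minimize

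$$U(x)=F(x)+\tfrac12\|x\|^2 .\tag{3}$$

Its dual asks for the point $y^*$ of least norm in the base polytope, the convex hull of the gradients (2). We use the following standard facts [18], [19].

1. $F$ is convex, and $U$ has the unique minimizer $x^*=-y^*$.
2. The set $\{p:y^*_p<0\}$ minimizes $f$, and $\min f=\sum_p\min(y_p^*,0)$.
3. Every sublevel set $S$ of $y^*$ satisfies $\sum_{p\in S}y^*_p=f(S)$.

If $f$ is integer valued, the third fact shows that every negative entry of $y^*$ is at most $-1/n$. Hence, in that case,

$$\|z-x^*\|\le\tfrac1{3n}\quad\Longrightarrow\quad\{p:z_p>\tfrac1{2n}\}\text{ minimizes }f.\tag{4}$$

We relax the point $x$ to a Gaussian vector $X$ with mean $z$, covariance $\Sigma\succ0$ and precision matrix $L=\Sigma^{-1}$. At inverse temperature $t>0$ its *free energy* is

$$t\,\mathbb E\,U(X)-\tfrac12\ln\det\Sigma.\tag{5}$$

The algorithm follows the minimizer of (5) as $t$ grows. We call $(z,L,t)$ a *state*.

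## 3 Graph Construction

### 3.1 Conductances

For each pair $e=\{p,q\}$ put $a_e=\mathbf 1_p-\mathbf 1_q$, with either orientation, and $\sigma_e^2=a_e^\top\Sigma a_e$. On the hyperplane $x_p=x_q$ define

$$D_e(x)=f(K+p)+f(K+q)-f(K)-f(K+p+q),$$

where $K$ is the set of pixels whose coordinate exceeds $x_p$. Submodularity gives $0\le D_e\le4M$. Let $\mu_e$ be the measure on this hyperplane with density $D_e/\|a_e\|$ with respect to area.

With $\varphi$ the density of $X$, define

$$w_e=\int\varphi\,d\mu_e,\qquad H=I+\sum_ew_e\,a_ea_e^\top,\qquad b=z+\mathbb E\,\nabla F(X).\tag{6}$$

We call $w_e$ the *conductance* of $e$ and $b$ the *excess*. The conductance is the density of a tie between $X_p$ and $X_q$, multiplied by the mean of $D_e$ given that tie. The matrix $H$ is the identity plus a graph Laplacian, whatever the order of the energy.

**Lemma 3.1.** *The distributional Hessian of $F$ is $\sum_ea_ea_e^\top\mu_e$. Moreover,*

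$$\mathbb E\big[\nabla U(X)(X-z)^\top\big]=H\Sigma,\qquad 0\le w_e\le2M/\sigma_e.\tag{7}$$

### 3.2 Residual

The free energy is stationary when $b=0$ and $L=tH$. We measure the violation of these conditions as follows.

**Definition 3.2.** *Put $A=\Sigma^{1/2}$, $g=tAb$ and $\Delta=tAHA-I$. The* residual *of the state is $r=(\|g\|^2+\|\Delta\|_F^2)^{1/2}$.*

**Lemma 3.3.** *If $r\le1/2$, then $L\succeq(t/2)I$ and $\|L\|\le\max\{1,(6tn^2M)^2\}$.*

### 3.3 Example

Take a single clique of at least three pixels, with cost 0 for the two uniform labelings and cost 1 otherwise. Then $D_e=1$ when the two tied pixels are the highest or the lowest in the clique, and $D_e=0$ otherwise. So $w_e$ is the density of a tie at the top or at the bottom. As the Gaussian moves, conductance shifts to the pairs that compete for these positions.

## 4 Curvature of the Free Energy

Fix an accuracy $0<\varepsilon\le1$ and set

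$$N=\frac{nM}{\varepsilon},\quad T=\frac{4n}{\varepsilon^2},\quad\lambda=\Big\lceil\ln\frac{3200\,n^3M}{\varepsilon}\Big\rceil,\quad\kappa=1000\lambda,\quad\gamma=\frac1\kappa,\quad\rho=\frac{\gamma^2}2.\tag{8}$$

Note that $10\le\lambda=O(\log N)$.

Given a state, we describe nearby Gaussians by pairs $\theta=(h,B)$, where $h$ is a vector and $B$ is a symmetric matrix with $\|B\|<1$. Put $\|\theta\|^2=\|h\|^2+\|B\|_F^2$. With $\xi$ a standard Gaussian vector, let

$$X_\theta=z+A\big(h+(I+B)\xi\big),\qquad\Psi(\theta)=t\,\mathbb E\,U(X_\theta)-\ln\det(I+B).\tag{9}$$

Up to a constant, $\Psi$ is the free energy of $X_\theta$.

Conductances are integrals over hyperplanes, so we need a tail bound on hyperplanes. For an affine hyperplane $\Pi$, let $\nu_\Pi$ be area on $\Pi$ weighted by the $n$-dimensional standard Gaussian density. A *centered quadratic* is a function $Q(\xi)=v^\top\xi+\xi^\top\Gamma\xi-\operatorname{tr}\Gamma$ with $\Gamma$ symmetric. Its norm is $|Q|_*=(\|v\|^2+\|\Gamma\|_F^2)^{1/2}$.

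**Lemma 4.1.** *For every $\Pi$, every centered quadratic $Q$ and every $\tau\ge0$, we have $\nu_\Pi\{|Q|>4\tau|Q|_*\}\le2e^{-\tau}$.*

A change of covariance might offset the effect of moving the mean, which would make $\Psi$ nearly flat in some direction. The next lemma excludes this. It relies on the curvature of $F$ being carried by the $\binom n2$ fixed hyperplanes $x_p=x_q$.

**Lemma 4.2.** *If $r\le1/2$ and $t\le T$, then at every $\theta$ with $\|\theta\|\le1/\kappa$ all eigenvalues of $\nabla^2\Psi(\theta)$ lie in $[1/\kappa,\kappa]$.*

**Lemma 4.3.** *We have $\nabla\Psi(0)=(g,\Delta)$. The residual of $X_\theta$ at the same $t$ is at most $(1+\|B\|)\,\|\nabla\Psi(\theta)\|$.*

These two lemmas show that a small residual certifies a nearly optimal mean.

**Lemma 4.4.** *If $r\le\rho$ and $t\le T$, then $\|z-x^*\|\le2\sqrt{n/t}$.*

## 5 Large Energy Values and Range Reduction

In the oracle model we estimate (6) from a number of samples polynomial in $N$. To obtain work polynomial in $\log M$, we reduce to instances with $N=n^{O(1)}$. The reduction combines implications between pixels as in [20], the extension from a lattice in [21], and an uncrossing inequality from [22].

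Add a node $\mathrm{src}$, regarded as a member of every set, and a node $\mathrm{snk}$, regarded as a member of none. An *implication* $p\to q$ requires every set containing $p$ to contain $q$. The sets that obey a list of implications form a lattice $\mathcal L$. Call $\mathcal L$ *$R$-good* if it contains all minimizers and $f-\min f\le R$ on $\mathcal L$.

**Lemma 5.1.** *Given the implications of an $R$-good lattice, one can define at most $(n+1)^2$ submodular functions with the following properties. Each has at most $n$ variables, vanishes on the empty set, is bounded by 1 in absolute value, and is evaluated by two parallel evaluations of $f$. Their minimum values, to additive error $1/(4(n+1)^4)$, determine the implications of an $R/(n+1)$-good lattice.*

The empty list defines a $2M$-good lattice. After $O(\log(nM)/\log n)$ applications of the lemma we have $R<1$. For integer valued $f$, every member of the final lattice is then a minimizer.

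## 6 Path Following Algorithm

### 6.1 The Step

One step replaces $(z,L)$ by

$$z'=z-\gamma tL^{-1}b,\qquad L'=(1-2\gamma)L+2\gamma tH.\tag{10}$$

The first update moves the mean by the potentials of an electrical flow that routes the excess. The second moves the edge weights towards the current conductances. Put

$$t_0=\Big(\frac{\rho}{4n^2M}\Big)^2,\qquad\delta=\frac{\gamma^4}{8\lceil\sqrt n\rceil}.$$

We call an error *negligible* if it is at most $N^{-c}$ for a sufficiently large absolute constant $c$.

**Lemma 6.1.** *The state $(0,t_0I,t_0)$ has residual at most $\rho$. Suppose that $(z,L,t)$ has residual at most $\rho$ and $t_0\le t\le T$. Then $(z',L',t')$ has residual at most $\rho$ for every $t'\in[t,(1+\delta)t]$. This remains true if $z'$ and the symmetric matrix $L'$ have negligible entrywise errors.*

### 6.2 The Algorithm

**Algorithm 1** Gaussian Path Following

```
1: t := t0;  z := 0;  L := t0 I;
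2: while t < T do
3:     Compute the inverse of L, the excess b and the conductances w
       with negligible error;
4:     Replace negative estimates of conductances by 0;
5:     Update z and L by (10);
6:     t := min(T, (1 + delta) t);
7: return z;
```

Throughout, $L=sI+\sum_e\ell_ea_ea_e^\top$ with $s>0$ and $\ell_e\ge0$, and we store $s$ and the $\ell_e$. By Lemmas 3.3, 4.4 and 6.1, the numbers $t$, $1/t$, $\|L\|$, $\|L^{-1}\|$ and $\|z\|$ are all $N^{O(1)}$. Negligible errors in line 3 therefore cause negligible errors in line 5, and words of $O(\log N)$ bits suffice. Rounding $t$ down in line 6 is allowed by Lemma 6.1.

The number of iterations is $O(\delta^{-1}\log(T/t_0))$. Applying Lemma 4.4 at $t=T$ gives the following.

**Theorem 6.2.** *For every submodular $f$ with $f(\emptyset)=0$ and $|f|\le M$, Algorithm 1 stops after $O(\sqrt n\log^5(nM/\varepsilon))$ iterations and returns $z$ with $\|z-x^*\|\le\varepsilon$.*

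### 6.3 Complexity Analysis

It remains to implement line 3 at the states reached by the algorithm.

**Lemma 6.3.** *Given an oracle for $f$, an iteration can be performed with failure probability at most $\beta$ in one round of evaluations. The number of evaluations and the work are $(N/\beta)^{O(1)}$. The parallel time outside the oracle is $\log^{O(1)}(N/\beta)$.*

**Lemma 6.4.** *Let $k$ be fixed, and let $f$ be given by (1) with integer table entries bounded by $M$. Given $L^{-1}$ with negligible error, $b$ and the conductances can be computed deterministically, with negligible error, in time $(n+|\mathcal C|)\log^{O(1)}(N|\mathcal C|)$. Only pairs inside a clique have nonzero conductance.*

In the oracle model, run Algorithm 1 in parallel on all the functions of Lemma 5.1, with bound 1 and $\varepsilon=1/(4(n+1)^5)$. Functions of fewer than two variables are minimized directly. By the second fact of Section 2, $\sum_p\min(-z_p,0)$ estimates the minimum within $\sqrt n\,\varepsilon$, which is accurate enough. One application of Lemma 5.1 thus takes $O(\sqrt n\log^5n)$ rounds.

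There are $\mathrm{poly}(n,\log M)$ iterations in all, so a union bound applies with $1/\beta=\mathrm{poly}(n,\log M)$. A run that leaves the numerical ranges of Section 6.2 is aborted. We obtain:

**Theorem 6.5.** *Let $f$ be an integer valued submodular function on $n$ elements, given by an evaluation oracle and a bound $|f|\le M$. A randomized algorithm finds a minimizer with probability at least $1-1/n^2$ in*

$$O\big(\sqrt n\,\log^4n\,\log(nM)\big)$$

*rounds. It uses $\mathrm{poly}(n,\log M)$ evaluations and work, and $\tilde O(\sqrt n)$ parallel time outside the oracle.*

For tables, no sampling or range reduction is needed. Subtract $W_{\mathbf c}(\emptyset)$ from each table, take $M=1+\sum_{\mathbf c}\max|W_{\mathbf c}|$ and $\varepsilon=1/(3n)$, and finish with (4).

To invert $L$, use Newton's iteration $Z\leftarrow Z(2I-LZ)$, starting from $I$ divided by the bound on $\|L\|$ in Lemma 3.3. Each step squares $I-LZ$. Since $L$ has condition number $N^{O(1)}$, it suffices to compute $O(\log N)$ products of matrices with $O(\log N)$-bit entries. Each costs $\tilde O(n^{2.372})$ [23].

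Alternatively, $L$ is symmetric and diagonally dominant with $O(n+|\mathcal C|)$ nonzero entries. A system in such a matrix is solved to accuracy $N^{-O(1)}$ in an expected $\tilde O(n+|\mathcal C|)$ arithmetic operations [24], and $n$ solves give the inverse. This proves:

**Theorem 6.6.** *Fix $k$. Let an energy (1) be given by integer tables on cliques of size at most $k$, and suppose that the total energy is submodular. A minimizer can be found deterministically in time $\tilde O(\sqrt n\,|\mathcal C|+n^{2.872})$. It can also be found by a randomized algorithm in an expected $\tilde O(n^{3/2}(n+|\mathcal C|))$ arithmetic operations. The hidden factors are polylogarithmic in $n$, $|\mathcal C|$ and the largest table entry.*

## 7 Comparison with Earlier Bounds

Table 1 sets the results beside the best earlier bounds known to us. Its last row applies Theorem 6.5 to Edmonds' formula: two matroids with rank functions $r_1,r_2$ have a largest common independent set of size $\min_S\,(r_1(S)+r_2(\mathcal P\setminus S))$. We obtain this size and a minimizing $S$. The algorithm of [25] also finds the independent set.

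| Problem and resource | Earlier | This paper |
|---|---|---|
| Integer valued oracle, rounds | $\tilde O(n)$ [5]; $\tilde O(n^{1/3}M^{2/3})$ [7] | $\tilde O(\sqrt n)$ |
| Submodular total energy, fixed $k$, time | $\tilde O(n\lvert\mathcal C\rvert+n^3)$ [5] | $\tilde O(\sqrt n\lvert\mathcal C\rvert+n^{2.872})$ |
| The same with $\lvert\mathcal C\rvert=O(n)$, operations | $\tilde O(n^3)$ [5] | $\tilde O(n^{5/2})$ |
| Matroid intersection size, rounds of rank queries | $O(n^{2/3})$ [25] | $\tilde O(\sqrt n)$ |

TABLE 1. Worst case bounds.

The bound of [7] remains better when $M$ is well below $n^{1/4}$. Flow methods remain faster when the cliques are small and each potential is submodular. We do not improve the total number of oracle evaluations. Our constants are large, and we report no experiments.

## 8 Conclusion

Every integer valued submodular energy can be minimized by following $\tilde O(\sqrt n)$ pairwise Gaussian MRFs. This gives a sublinear number of rounds whenever the values are polynomially bounded, and a faster sequential algorithm for energies of fixed order. For polynomially bounded values, the optimal exponent for rounds now lies between $1/3$ [10] and $1/2$. Determining it remains open. So does avoiding the matrix inversion in Theorem 6.6, which would give time $\tilde O(\sqrt n\,(n+|\mathcal C|))$.

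## Appendix

### Proof of Lemma 3.1

The gradient of $F$ is constant on each order cone. Two cones with a common facet differ by the exchange of two consecutive pixels $p,q$. By (2), crossing that facet in the direction of increasing $a_e^\top x$ adds $D_ea_e$ to the gradient. The divergence theorem, applied on each cone, gives the stated Hessian.

Since $\nabla\varphi=-L(x-z)\varphi$, integration by parts gives $\mathbb E[\nabla U(X)(X-z)^\top]L=H$. Finally, $w_e$ is at most $4M$ times the density of $a_e^\top X$ at zero. That density is at most $1/(\sqrt{2\pi}\,\sigma_e)$. ∎

### Proof of Lemma 3.3

From $\|\Delta\|\le1/2$ we get $L/2\preceq tH\preceq3L/2$. Since $H\succeq I$, the first claim follows. Also $\sigma_e\ge\|L\|^{-1/2}$, so (7) gives

$$\|L\|\le2t\|H\|\le2t\big(1+2n^2M\|L\|^{1/2}\big).$$

If $\|L\|\ge1$, the right side is at most $6tn^2M\|L\|^{1/2}$. ∎

### Proof of Lemma 4.1

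The case $Q=0$ is trivial, so by scaling assume $|Q|_*=1/4$. Multiplying the standard Gaussian density by $e^Q$ gives $Z$ times a Gaussian density with covariance $(I-2\Gamma)^{-1}$, where

$$Z=\det(I-2\Gamma)^{-1/2}\exp\Big(-\operatorname{tr}\Gamma+\tfrac12v^\top(I-2\Gamma)^{-1}v\Big).$$

For $|s|\le1/4$ we have $-\frac12\ln(1-2s)-s\le2s^2$. Hence $Z\le\exp(2\|\Gamma\|_F^2+\|v\|^2)\le e^{1/8}$.

The new Gaussian has variance at least $2/3$ along the unit normal of $\Pi$. Therefore

$$\int e^Q\,d\nu_\Pi\le e^{1/8}\sqrt{3/(4\pi)}<1.$$

Apply Markov's inequality to $e^Q$ and, in the same way, to $e^{-Q}$. ∎

### Proof of Lemma 4.2

Let $\varphi_\theta$ be the density of $X_\theta$. Regard $\xi$ in (9) as an affine function $\xi_\theta(x)$ of $x=X_\theta$. Put $J=(I+B)^{-1}$ and $\alpha_e=Aa_e$, so that $\|\alpha_e\|=\sigma_e$. Let $\mu_e^\theta$ be the measure $t\varphi_\theta\mu_e$, and let $m_e(\theta)$ be its total mass.

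*1) Tails.* In the variable $\xi_\theta$, the measure $\mu^\theta_e$ lives on a hyperplane $\Pi$ with normal $(I+B)\alpha_e$. There,

$$\mu_e^\theta\le\frac{4Mt}{\|(I+B)\alpha_e\|}\,\nu_\Pi\le\frac{8Mt}{\sigma_e}\,\nu_\Pi.$$

Put $\eta_e=16Mte^{-\lambda}/\sigma_e$. For every centered quadratic $Q$ and every $s\ge0$, Lemma 4.1 gives

$$\mu_e^\theta\big\{|Q(\xi_\theta)|>4(\lambda+s)|Q|_*\big\}\le\eta_ee^{-s}.\tag{11}$$

By Lemma 3.3, $\sigma_e\le2/\sqrt t$. The choice of $\lambda$ then gives

$$\sum_e\eta_e\sigma_e^2\le16n^2M\sqrt T\,e^{-\lambda}\le0.01.\tag{12}$$

*2) Stability of the conductances.* As a function of $\xi=\xi_\theta$,

$$\ln(\varphi_\theta/\varphi_0)=\tfrac12\|h+(I+B)\xi\|^2-\tfrac12\|\xi\|^2-\ln\det(I+B).$$

This is the centered quadratic with $v=(I+B)h$ and $\Gamma=B+B^2/2$, plus the constant $\operatorname{tr}\Gamma-\ln\det(I+B)+\|h\|^2/2$. The norm of the quadratic is at most $2\|\theta\|$. The constant is at most $2\|\theta\|^2$ in absolute value.

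As a function of $\xi_0$, the expression $\ln(\varphi_0/\varphi_\theta)$ has the same form with $(h,B)$ replaced by $(-Jh,J-I)$. This pair has norm at most $2\|\theta\|$.

Since $16\lambda/\kappa+8/\kappa^2<\ln2$, inequality (11), applied at $\theta$ and at 0, yields

$$\mu_e^\theta\{\varphi_\theta>2\varphi_0\}\le\eta_e,\qquad\mu_e^0\{\varphi_0>2\varphi_\theta\}\le\eta_e.$$

Thus $m_e(\theta)\le2m_e(0)+\eta_e$ and $m_e(0)\le2m_e(\theta)+\eta_e$. Define

$$G_\theta=tA^2+\sum_em_e(\theta)\,\alpha_e\alpha_e^\top.$$

The eigenvalues of $G_0=I+\Delta$ lie in $[1/2,3/2]$. Using (12), we conclude that

$$I/5\preceq G_\theta\preceq4I.\tag{13}$$

*3) The second derivative.* Let $(u,Y)$ be a direction, with $Y$ symmetric. The second derivative of $\Psi$ at $\theta$ in this direction is

$$\Psi''=\mathcal Q(u,Y)+\operatorname{tr}(JYJY),$$

where

$$\mathcal Q(u,Y)=t\,\mathbb E\|A(u+Y\xi)\|^2+\sum_e\int\big(\alpha_e^\top(u+Y\xi_\theta)\big)^2\,d\mu_e^\theta.$$

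To verify this, mollify $F$, differentiate under the expectation, and pass to the limit with Lemma 3.1. The test functions are polynomials times $\varphi_\theta$, so convergence is locally uniform in $\theta$.

The form $\mathcal Q$ is positive semidefinite, and $\mathcal Q(u,0)=u^\top G_\theta u$. The term $\operatorname{tr}(JYJY)$ lies between $\frac12\|Y\|_F^2$ and $2\|Y\|_F^2$.

*4) Covariance directions.* Fix $e$ with $v=Y\alpha_e\ne0$. The function $(v^\top\xi)^2/\|v\|^2-1$ is a centered quadratic of norm 1. Integrating (11) over $s$ gives

$$\int(v^\top\xi_\theta)^2\,d\mu_e^\theta\le\big((1+4\lambda)\,m_e(\theta)+4\eta_e\big)\|Y\alpha_e\|^2.$$

Sum over $e$, add $t\,\mathbb E\|AY\xi\|^2=\operatorname{tr}(Y\,tA^2\,Y)$, and use (12) and (13):

$$\mathcal Q(0,Y)\le(1+4\lambda)\operatorname{tr}(YG_\theta Y)+0.04\|Y\|_F^2\le17\lambda\|Y\|_F^2.\tag{14}$$

*5) Conclusion.* For the upper bound,

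$$\Psi''\le2\mathcal Q(u,0)+2\mathcal Q(0,Y)+2\|Y\|_F^2\le8\|u\|^2+(34\lambda+2)\|Y\|_F^2.$$

For the lower bound, $\|Y\|_F^2\le2\Psi''$. By (13) and (14),

$$\|u\|^2\le5\mathcal Q(u,0)\le10\mathcal Q(u,Y)+10\mathcal Q(0,Y)\le(10+340\lambda)\Psi''.$$

Both claims follow, because $\kappa=1000\lambda$. ∎

### Proof of Lemma 4.3

Let $b_\theta$ and $H_\theta$ be given by (6) for $X_\theta$. Put $G_\theta=tAH_\theta A$ and $J=(I+B)^{-1}$. By (7), $\mathbb E[\nabla U(X_\theta)\xi^\top]=H_\theta A(I+B)$. Writing $\operatorname{sym}$ for the symmetric part, we get

$$\nabla_h\Psi=tAb_\theta,\qquad\nabla_B\Psi=\operatorname{sym}\big(G_\theta(I+B)-J\big).$$

At $\theta=0$ these are $g$ and $\Delta$.

The matrix $A(I+B)$ is the symmetric square root of the covariance of $X_\theta$ times an orthogonal matrix. The residual of $X_\theta$ is therefore the norm of the pair

$$g_\theta=(I+B)\nabla_h\Psi,\qquad\Delta_\theta=(I+B)G_\theta(I+B)-I.$$

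Now $\nabla_B\Psi=\operatorname{sym}(J\Delta_\theta)$. In an eigenbasis of $J$, this multiplies each entry of $\Delta_\theta$ by the mean of two eigenvalues of $J$. That mean is at least $1/(1+\|B\|)$, which proves the bound. ∎

### Proof of Lemma 4.4

On the sphere $\|\theta\|=1/\kappa$, Lemmas 4.2 and 4.3 give

$$\langle\nabla\Psi(\theta),\theta\rangle\ge\|\theta\|(\kappa^{-2}-\rho)>0.$$

So the minimum of $\Psi$ on the enclosed ball is attained at an interior point, where the gradient vanishes. Let $X^\circ$ be the corresponding Gaussian and $z^\circ$ its mean. Its residual is zero by Lemma 4.3, so $b^\circ=0$ and $tH^\circ\Sigma^\circ=I$.

Since $U$ is 1-strongly convex, (7) gives

$$\|z^\circ-x^*\|^2\le\mathbb E\|X^\circ-x^*\|^2\le\mathbb E\langle\nabla U(X^\circ),X^\circ-x^*\rangle=\operatorname{tr}(H^\circ\Sigma^\circ)=n/t.$$

Finally, $\|z-z^\circ\|\le\|A\|/\kappa\le1/\sqrt t$ by Lemma 3.3. ∎

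### Proof of Lemma 5.1

For $p\in\mathcal P+\mathrm{src}$ and $q\in\mathcal P+\mathrm{snk}$, let $\mathcal L_{pq}$ consist of the members of $\mathcal L$ that contain $p$ and omit $q$. Let $v_{pq}$ be the minimum of $f$ on $\mathcal L_{pq}$, or $\infty$ if this family is empty. Note that $v_{\mathrm{src},\mathrm{snk}}=\min f$.

Suppose $\mathcal L_{pq}$ is nonempty, with least member $S_0$ and greatest member $S_1$. For $Z\subseteq S_1\setminus S_0$, let $\bar Z$ be its least member containing $Z$. These sets, and the test for emptiness, come from the transitive closure of the implications. They need no evaluations and take polylogarithmic parallel time. Define

$$f_{pq}(Z)=f(\bar Z)-f(S_0)+R\,|\bar Z\setminus(Z\cup S_0)|.$$

The function $f(S)+R|S|$ is nondecreasing and submodular on $\mathcal L_{pq}$. The map $Z\mapsto\bar Z$ preserves unions and satisfies $\overline{Z\cap Z'}\subseteq\bar Z\cap\bar Z'$. Their composition is thus submodular, and so is $f_{pq}$.

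We also have $f_{pq}(\emptyset)=0$, $|f_{pq}|\le(n+1)R$ and $\min f_{pq}=v_{pq}-f(S_0)$. The required functions are $f_{pq}/((n+1)R)$. Their approximate minima give estimates $\hat v_{pq}$ with error at most $\eta=R/(4(n+1)^3)$.

Add the implication $p\to q$ whenever $\hat v_{pq}>\hat v_{\mathrm{src},\mathrm{snk}}+2\eta$. No minimizer violates such an implication, since a minimizer in $\mathcal L_{pq}$ would give $v_{pq}=\min f$.

Let $S$ belong to the new lattice. For each $p\in S+\mathrm{src}$ and $q\in(\mathcal P\setminus S)+\mathrm{snk}$, the implication $p\to q$ was not added. Hence some $S_{pq}\in\mathcal L_{pq}$ has $f(S_{pq})-\min f\le4\eta$. Moreover, $S=\bigcup_p\bigcap_qS_{pq}$.

The function $f-\min f$ is nonnegative and submodular, so it is subadditive under both unions and intersections. Therefore $f(S)-\min f\le4(n+1)^2\eta=R/(n+1)$. ∎

### Proof of Lemma 6.1

At the initial state, $g=\sqrt{t_0}\,\mathbb E\nabla F(X)$ and $\Delta=\sum_ew_ea_ea_e^\top$. By (7), $w_e\le2M\sqrt{t_0}$. So

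$$r\le2M\sqrt{nt_0}+2n^2M\sqrt{t_0}\le\rho.$$

Now consider a step. In the coordinates (9), the updated Gaussian is $X_\theta$ with

$$h=A^{-1}(z'-z),\qquad B=(AL'A)^{-1/2}-I.$$

Without errors, $h=-\gamma g$ and $B=(I+2\gamma\Delta)^{-1/2}-I$. For $|s|\le0.1$ we have $|(1+2s)^{-1/2}-1+s|\le2s^2$, so $\|B+\gamma\Delta\|_F\le2\gamma^2\rho^2$.

Both $\|A\|$ and $\|A^{-1}\|$ are $N^{O(1)}$ by Lemma 3.3, and the inverse square root is Lipschitz near $I$. Negligible errors therefore change $\theta$ by at most $\gamma^2\rho^2$. With $\theta_1=-\gamma\nabla\Psi(0)$ we obtain

$$\|\theta-\theta_1\|\le3\gamma^2\rho^2,\qquad\|\theta\|\le2\gamma\rho.$$

Both points lie in the ball of Lemma 4.2. If $\bar{\mathcal H}$ is the mean of $\nabla^2\Psi$ on the segment from 0 to $\theta_1$, then $\nabla\Psi(\theta_1)=(I-\gamma\bar{\mathcal H})\nabla\Psi(0)$. This vector has norm at most $(1-\gamma^2)\rho$. The gradient is $\kappa$-Lipschitz on the ball, so

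$$\|\nabla\Psi(\theta)\|\le(1-\gamma^2+3\gamma\rho)\rho.$$

By Lemma 4.3, the residual of $(z',L',t)$ is at most

$$(1+2\gamma\rho)(1-\gamma^2+3\gamma\rho)\rho\le(1-\gamma^2/2)\rho.$$

Multiplying $t$ by $1+\delta'$, where $0\le\delta'\le\delta$, replaces $(g,\Delta)$ by $(1+\delta')(g,\Delta)+(0,\delta'I)$. This raises the residual by at most $2\delta\sqrt n\le\gamma^2\rho/2$. ∎

### Proof of Lemma 6.3

Invert $L$ by the Newton iteration of Section 6.3. With a standard Gaussian vector $\xi$ and independent standard Gaussians $\xi_e$, the vector

$$X=z+L^{-1}\Big(\sqrt s\,\xi+\sum_e\sqrt{\ell_e}\,\xi_ea_e\Big)$$

has mean $z$ and covariance $L^{-1}$. By (6) and (7),

$$b_p=z_p+\mathbb E\,\partial_pF(X),\qquad w_{\{p,q\}}=-\mathbb E\big[\partial_pF(X)\,(L(X-z))_q\big].$$

The two random variables have second moments at most $4M^2$ and $4M^2\|L\|$, both of which are $N^{O(1)}$. By Chebyshev's inequality, averages over $(N/\beta)^{O(1)}$ independent samples all have negligible error, except with probability $\beta/2$. By (2), the gradients at all samples are obtained in one round.

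Exact real samples are not needed. An error of $\zeta$ in each coordinate changes the order of a sample with probability $O(n^2\zeta\|L\|^{1/2})$. Samples with $O(\log(N/\beta))$ bits therefore add at most $\beta/2$ to the failure probability and a negligible amount to the error.

What remains is sorting, summation, scalar arithmetic and $O(\log N)$ matrix products. Each takes polylogarithmic parallel time. ∎

### Proof of Lemma 6.4

Write $F=\sum_{\mathbf c}F_{\mathbf c}$, where $F_{\mathbf c}$ is the Lovász extension of $W_{\mathbf c}-W_{\mathbf c}(\emptyset)$. It need not be convex. Let $X_{\mathbf c}$ be the restriction of $X$ to $\mathbf c$, with mean $z_{\mathbf c}$ and covariance $\Sigma_{\mathbf c}$.

By integration by parts, as in Lemma 3.1, the clique contributes

$$\mathbb E\,\nabla F_{\mathbf c}(X_{\mathbf c})\ \text{ to } b,\qquad\mathbb E\big[\nabla F_{\mathbf c}(X_{\mathbf c})(X_{\mathbf c}-z_{\mathbf c})^\top\big]\Sigma_{\mathbf c}^{-1}\ \text{ to the }\mathbf c\times\mathbf c\text{ block of }H.$$

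In particular, only pairs inside a clique have nonzero conductance. The gradient of $F_{\mathbf c}$ is constant on each of at most $k!$ order cones. It suffices to find the probability and first moment of each cone with error $e^{-\Lambda}$, for a suitable $\Lambda=O(\log(N|\mathcal C|))$.

The eigenvalues of $\Sigma_{\mathbf c}$ lie between $N^{-O(1)}$ and $N^{O(1)}$. We may therefore replace $X_{\mathbf c}$ by $z_{\mathbf c}+A_{\mathbf c}\xi$, where $A_{\mathbf c}$ is a Cholesky factor computed to $O(\Lambda)$ bits. (Merging repeated cliques gives $|\mathcal C|\le(n+1)^k$, so inverse polynomial accuracy in $L^{-1}$ supplies these bits, with an exponent depending on $k$.)

Restrict $\xi$ to a cube of side $O(\sqrt\Lambda)$ centered at the origin. On that cube, replace $e^{-\|\xi\|^2/2}$ by its Taylor polynomial of degree $O(\Lambda)$. With suitable constants, both changes stay within the error allowance.

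Each cone now cuts out a rational polytope of dimension at most $k$ with at most $3k$ facets. Triangulate it, map each simplex to the standard simplex, and integrate the polynomials exactly, term by term. For fixed $k$ this takes $\Lambda^{O(1)}$ bit operations per clique. ∎
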